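\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rp}{\mathbb{R}_{\ge 0}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\oT}{\mathbf{T}}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\yr}{y_{\rm ref}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}

\title{A short proof of exact tracking in prescribed finite time\\ by funnel control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
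\maketitle

\begin{abstract}
Lanza's prescribed-time funnel controller is revisited. It applies to nonlinear functional differential equations of any order~$r$ with the high-gain property and a causal, locally Lipschitz, bounded-input bounded-output operator. For admissible references and initial data it keeps the tracking error in a funnel and, with bounded input, drives the error and its first $r-1$ derivatives to zero at a given time. A short, self-contained proof of this theorem is presented, for the same controller and under the same hypotheses. In weighted coordinates, the recursion that defines the controller has no singularity at the final time, so compactness replaces all estimates of higher derivatives.
\end{abstract}

\section{Introduction}
In tasks such as docking, the output of an uncertain system has to meet its reference at a time fixed in advance, and has to stay near it until then. Funnel control, introduced in~\cite{IRS02} and surveyed in~\cite{Survey}, is a natural tool for the second requirement. In~\cite{BIR21} it is shown to give asymptotically exact tracking for a class of nonlinear systems of arbitrary relative degree. A growth condition in that work prevents the funnel from closing in finite time. In~\cite{Song17} systems in normal form are regulated in prescribed time by scaling the state with a function that blows up, and in~\cite{KKK20} state scaling is combined with a change of the time scale. In~\cite{Lanza} Lanza constructs a funnel controller which achieves exact tracking in prescribed time for the whole system class of~\cite{BIR21}.

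The proof in~\cite{Lanza}, which is the only one known to us, has two laborious parts. First, the controller contains time derivatives of nonlinear gain terms, and each differentiation produces another unbounded factor. These derivatives are expanded by the Leibniz rule and their terms are inspected. Second, the unknown control direction is treated with four interlocking sequences of gains and times. This construction comes from~\cite{BIR21}, and a version of it is also used in the recent note~\cite{BIR25}.

Our contribution is a proof that needs neither part. We take the funnel radius and suitably weighted errors as coordinates. In them, the recursion defining the controller produces functions that remain continuous when the radius is zero. Hence the induction that is needed anyway to make sense of the feedback law also yields the derivative bounds and the terminal convergence. What is left are two scalar differential inequalities.

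Several ingredients are borrowed. The weighted errors, and the downward induction that bounds them, occur as an auxiliary estimate in Step three of the proof in~\cite{Lanza}; such scalings are familiar from~\cite{Song17,KKK20}. For the control direction we use a single threshold in place of sequences. As we recall it, this device appears in the analysis of robust funnel MPC in~\cite{BDLW}, and we claim no novelty for it. The result is stated as Theorem~\ref{Thm:main} and proved in the appendix. One clause of the original statement, on the regularity of the given initial history, needs a small correction; see Remark~\ref{Rem:history}.%
\footnote{\textbf{Nomenclature.} $\rp=[0,\infty)$; $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm; $\cC^k$ denotes the $k$ times continuously differentiable functions, $\cL^\infty$ ($\cL^\infty_{\rm loc}$) the (locally) essentially bounded ones, and $\cW^{k,\infty}$ those with weak derivatives of orders $0,\ldots,k$ in~$\cL^\infty$; $h'$ is the Jacobian of~$h$.}

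\section{Control objective, system class, feedback law}
The setting is that of~\cite{Lanza}. For $m,r\in\N$ and $\sigma\ge0$, the plant is
\begin{equation}\label{eq:system}
\begin{aligned}
y^{(r)}(t)&=f\big(d(t),\oT(x)(t),u(t)\big),\qquad x:=(y,\dot y,\ldots,y^{(r-1)}),\\
y|_{[-\sigma,0]}&=y^0\in\cC^{r-1}([-\sigma,0];\R^m),
\end{aligned}
\end{equation}
with $u(t),y(t)\in\R^m$. For $\sigma=0$ the initial datum is $x(0)\in\R^{rm}$. A \emph{solution} is a function $y\in\cC^{r-1}([-\sigma,\omega);\R^m)$, $\omega>0$, with this initial datum, such that on $[0,\omega)$ the state~$x$ is locally absolutely continuous and the equation holds almost everywhere. It is \emph{maximal} if no solution properly extends it to the right.

\subsection{Control objective}
Fix $T>0$, $c>0$ and $\yr\in\cW^{r,\infty}([0,T);\R^m)$. On $[0,T)$ put
\[
e:=y-\yr,\qquad \psi(t):=c(T-t),\qquad \vp:=1/\psi .
\]
Thus $\psi$ is the radius of the funnel. A bounded input is sought for which $\vp\|e\|<1$ on $[0,T)$ and $e(t),\ldots,e^{(r-1)}(t)$ tend to zero as $t\to T$.

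\subsection{System class}
The following three notions are due to~\cite{BIR21}.

\begin{Definition}\label{Def:hg}
A map $f\in\cC(\R^p\times\R^q\times\R^m;\R^m)$ has the \emph{high-gain property} if, for some $\rho\in(0,1)$ and all non-empty compact sets $K_p\subset\R^p$, $K_q\subset\R^q$, the continuous function
\[
\chi(s):=\min\big\{\langle v,f(\delta,\eta,-sv)\rangle \,\big|\, \delta\in K_p,\ \eta\in K_q,\ \rho\le\|v\|\le1\big\},\qquad s\in\R,
\]
is unbounded above.
\end{Definition}

\begin{Definition}\label{Def:op}
The class $\cT^{n,q}_\sigma$ consists of the operators $\oT:\cC([-\sigma,\infty);\R^n)\to\cL^\infty_{\rm loc}(\rp;\R^q)$ with these properties.
\begin{enumerate}[label=(\alph*)]
\item For each $c_1>0$ there is $c_2>0$ such that $\|\xi\|_\infty\le c_1$ implies $\|\oT(\xi)\|_\infty\le c_2$.
\item If $\xi=\zeta$ on $[-\sigma,t)$, then $\oT(\xi)=\oT(\zeta)$ almost everywhere on $[0,t)$.
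\item For each $t\ge0$ and $\xi\in\cC([-\sigma,t];\R^n)$ there are $\Delta,\delta,\ell>0$ such that, with $J=[t,t+\Delta]$,
\[
\|\oT(\zeta_1)-\oT(\zeta_2)\|_{\cL^\infty(J)}\le \ell\,\|\zeta_1-\zeta_2\|_{\cL^\infty(J)}
\]
for all continuous extensions $\zeta_1,\zeta_2$ of~$\xi$ with $\|\zeta_i(\cdot)-\xi(t)\|<\delta$ on~$J$.
\end{enumerate}
\end{Definition}

By~(b), $\oT(x)$ is also defined for continuous $x:[-\sigma,\omega)\to\R^n$: to evaluate it on $[0,t)$, $t<\omega$, continue $x$ by a constant after~$t$. By~(a), it is essentially bounded on $[0,\omega)$ if $x$ is bounded.

\begin{Definition}
We write $(d,f,\oT)\in\cN^{m,r}$ if, for some $p,q\in\N$, we have $d\in\cL^\infty(\rp;\R^p)$, $\oT\in\cT^{rm,q}_\sigma$, and $f$ has the high-gain property.
\end{Definition}

\subsection{Feedback law}
The design parameters are
\begin{equation}\label{eq:parameters}
\text{a bijection }\alpha\in\cC^{r-1}\big([0,1);[c(r+1),\infty)\big)
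\quad\text{and a surjection } N\in\cC(\rp;\R).
\end{equation}
As a continuous bijection between these intervals, $\alpha$ is increasing and $\alpha(s)\to\infty$ for $s\to1$. The controller of~\cite{Lanza} is given by
\begin{gather}
e_k:=\vp\Big(e^{(k-1)}+\sum_{i=1}^{k-1}\gamma_i^{(k-1-i)}\Big),\qquad
\gamma_k:=\alpha(\|e_k\|^2)\,e_k,\qquad k=1,\ldots,r,\label{eq:ek}\\
u:=N\big(\alpha(\|e_r\|^2)\big)\,e_r.\label{eq:u}
\end{gather}
These formulas make sense where $t<T$ and all $\|e_k(t)\|<1$. As usual, a solution of the closed loop is understood to remain in this domain on its interval of existence.

\section{Main result}
We can now state Lanza's theorem.

\begin{Theorem}[{\cite[Thm.~3.1]{Lanza}}]\label{Thm:main}
Let $(d,f,\oT)\in\cN^{m,r}$, $y^0\in\cC^{r-1}([-\sigma,0];\R^m)$, $T,c>0$ and $\yr\in\cW^{r,\infty}([0,T);\R^m)$. Let $\alpha,N$ be as in~\eqref{eq:parameters}, and suppose that
\begin{equation}\label{eq:initial}
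\|e_k(0)\|<1,\qquad k=1,\ldots,r.
\end{equation}
Then the closed loop~\eqref{eq:system},~\eqref{eq:u} has a solution, and each solution extends to a maximal one. For every maximal solution $y:[-\sigma,\omega)\to\R^m$:
\begin{enumerate}[label=\roman*)]
\item $\omega=T$;
\item $u\in\cL^\infty([0,T);\R^m)$ and $y|_{[0,T)}\in\cW^{r,\infty}([0,T);\R^m)$; moreover, $y\in\cW^{r,\infty}([-\sigma,T);\R^m)$ if $\sigma=0$ or $y^0\in\cW^{r,\infty}([-\sigma,0];\R^m)$;
\item $\vp(t)\|e(t)\|<1$ for all $t\in[0,T)$;
\item $\lim_{t\to T}\|e^{(k)}(t)\|=0$ for $k=0,\ldots,r-1$.
\end{enumerate}
\end{Theorem}

The appendix contains the proof.

\begin{Remark}\label{Rem:history}
In~\cite{Lanza}, $y\in\cW^{r,\infty}([-\sigma,T);\R^m)$ is asserted without the condition on~$y^0$. For $\sigma>0$ the condition is necessary, because $y=y^0$ on $[-\sigma,0]$ whatever the controller does. It is not automatic, as $r=m=1$, $y^0(t)=\sqrt{-t}$ shows. So ii) gives the original assertion in every case in which it can hold.
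\end{Remark}

\begin{Remark}
The argument differs from the eight-step proof in~\cite{Lanza} as follows.
\begin{enumerate}[label=\roman*)]
\item No higher derivative of $\vp$, $e_k$, $\alpha(\|e_k\|^2)$ or $\gamma_k$ is expanded or estimated individually. The sums needed are continuous functions on a compact set. This includes the top-order sum $\sum_{i<r}\gamma_i^{(r-i)}$ in the equation for~$e_r$.
\item The single identity~\eqref{eq:coord} shows that the feedback is well defined, that $x$ is bounded, and that tracking is exact. These are the separate Steps one, four and eight in~\cite{Lanza}.
\item For $k<r$, one scalar function both keeps $\|e_k\|$ away from~$1$ and bounds $\vp^{r-k}e_k$. In~\cite{Lanza} this takes two arguments, in Steps two and three.
\item One interval on which $\chi\circ N\circ\alpha$ is large replaces the four sequences of Step five there.
\end{enumerate}
\end{Remark}

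\section{Example}
The case $r=2$ shows the mechanism. Put $w_1=\vp e_1$, $w_2=e_2$ and $\alpha_1=\alpha(\|\psi w_1\|^2)$. Then~\eqref{eq:ek} gives
\[
e=\psi^2w_1,\qquad \dot e=\psi\,(w_2-\alpha_1w_1),\qquad \psi\dot w_1=(2c-\alpha_1)w_1+w_2 .
\]
Since $\alpha_1\ge3c$ and $\|w_2\|<1$, the last equation keeps $w_1$ bounded. The delicate term in the equation for~$e_2$ is
\[
\dot\gamma_1=\alpha_1\dot e_1+2\psi^2\alpha'(\|\psi w_1\|^2)\langle w_1,\dot e_1\rangle w_1,
\qquad\text{where}\quad \dot e_1=(c-\alpha_1)w_1+w_2 .
\]
No negative power of $\psi$ occurs. Thus $\dot\gamma_1$ is a function of $(\psi,w_1,w_2)$ that is continuous wherever $\|\psi w_1\|<1$, including at $\psi=0$.

\section{Conclusion}
We have given a short proof of the prescribed-time tracking theorem of~\cite{Lanza}. The funnel radius and the weighted errors stay in a compact set on which all functions entering the controller are continuous. Existence up to the final time, boundedness of the input and exact tracking are consequences of this fact.

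\appendix
\setcounter{section}{1}
\setcounter{Theorem}{0}
\section*{Appendix: Proof of Theorem~\ref{Thm:main}}
We begin with two standard facts, neither of which involves the controller.

\begin{Lemma}\label{Lem:barrier}
Let $V:[0,\omega)\to\R$ be continuous and $V(0)\le a<b$. If $V$ is non-increasing on every interval on which $a<V<b$, then $V<b$ on $[0,\omega)$.
\end{Lemma}
\begin{proof}
Otherwise let $t_1$ be the first time with $V=b$, and $t_0$ the last earlier time with $V=a$. Then $a<V<b$ on $(t_0,t_1)$, so $b=V(t_1)\le V(t_0)=a$, which is false.
\end{proof}

The second is the usual existence theorem, cf.~\cite{IRS02} and~\cite[Thm.~B.1]{IR09}. It is quoted in~\cite{Lanza}; we include the argument only for completeness.

\begin{Lemma}\label{Lem:existence}
Let $\cD\subseteq[0,T)\times\R^n$ be relatively open, $F:\cD\times\R^p\times\R^q\to\R^n$ continuous, $d\in\cL^\infty(\rp;\R^p)$, $\oT\in\cT^{n,q}_\sigma$, and $x^0\in\cC([-\sigma,0];\R^n)$ with $(0,x^0(0))\in\cD$. Then
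\[
\dot x(t)=F\big(t,x(t),d(t),\oT(x)(t)\big),\qquad x|_{[-\sigma,0]}=x^0,
\]
has a solution, and each solution extends to a maximal one. The graph over $[0,\omega)$ of a maximal solution lies in no compact subset of~$\cD$.
\end{Lemma}
\begin{proof}
Let $\xi\in\cC([-\sigma,t_0];\R^n)$ with $(t_0,\xi(t_0))\in\cD$. For small $\delta,\Delta>0$, consider the closed convex set of continuous extensions of~$\xi$ that stay at distance at most $\delta$ from $\xi(t_0)$ on $[t_0,t_0+\Delta]$ and are constant afterwards. By Definition~\ref{Def:op}(a), the right-hand side along them has a common essential bound~$L$ on this interval. Shrink $\Delta$ so that $L\Delta\le\delta$. The Picard integral operator then maps the set into itself, its images are $L$-Lipschitz after~$t_0$, and it is continuous by Definition~\ref{Def:op}(c). Schauder's theorem gives an extension of~$\xi$ solving the equation on $[t_0,t_0+\Delta]$.

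Taking $\xi=x^0$ gives a solution, and Zorn's lemma gives maximal extensions. If the graph of a solution lies in a compact subset of~$\cD$, then $\dot x$ is essentially bounded. So $x$ extends continuously to~$\omega$, with $(\omega,x(\omega))\in\cD$, and the first part continues it beyond~$\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
There are four steps. Throughout, we write
\[
w_k:=\vp^{r-k}e_k,\qquad z_k:=(\psi,w_1,\ldots,w_k),\qquad S_k:=\sum_{i=1}^k\gamma_i^{(k-i)},
\]
with $z_0=\psi$ and $S_0=0$. The conditions $\|e_1\|,\ldots,\|e_k\|<1$ say that $z_k$ lies in the open set
\[
\Omega_k:=\big\{(\tau,v_1,\ldots,v_k)\in\R\times(\R^m)^k \,\big|\, \|\tau^{r-i}v_i\|<1\text{ for } i=1,\ldots,k\big\}.
\]
It is essential that $\tau=0$ is allowed here.

\medskip\noindent
\textit{Step one.} We rewrite the controller in the coordinates $z_r$ and obtain a solution.
Consider any $\cC^{r-1}$ function~$y$. Wherever they are defined, $e_k$, $\gamma_k$ and $S_k$ are of class $\cC^{r-k}$, and~\eqref{eq:ek} reads
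\begin{equation}\label{eq:rec}
\psi e_{k}=e^{(k-1)}+S_{k-1},\qquad S_k=\dot S_{k-1}+\gamma_k .
\end{equation}
Hence $\ddt(\psi e_k)=\psi e_{k+1}-\gamma_k$ for $1\le k<r$. Insert $e_k=\psi^{r-k}w_k$, use $\dot\psi=-c$ and divide by $\psi^{r-k}$ to get
\begin{equation}\label{eq:w}
\psi\dot w_k=\big(c(r-k+1)-\alpha(\|\psi^{r-k}w_k\|^2)\big)w_k+w_{k+1},\qquad 1\le k<r .
\end{equation}
Together with $\psi\dot\psi=-c\psi$, these equations have the form $\psi\dot z_k=X_k(z_{k+1})$ for $0\le k<r$, where $X_k$ is a $\cC^{r-1}$ map on all of $\Omega_k\times\R^m$.

We claim that for $0\le k<r$ there are maps $h_k\in\cC^{r-k}(\Omega_k;\R^m)$ and $g_k\in\cC^{r-k-1}(\Omega_k\times\R^m;\R^m)$, independent of~$y$, such that
\begin{equation}\label{eq:S}
S_k=\psi^{r-k}h_k(z_k),\qquad \dot S_k=\psi^{r-k-1}g_k(z_{k+1})
\end{equation}
wherever $z_k\in\Omega_k$. Start with $h_0=0$. Given $h_k$, differentiating the first identity yields the second, with
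\[
g_k:=h_k'X_k-c(r-k)h_k .
\]
If $k+1<r$, then $S_{k+1}=\dot S_k+\gamma_{k+1}$ yields the first identity for $k+1$, with
\[
h_{k+1}:=g_k+\alpha(\|\tau^{r-k-1}v_{k+1}\|^2)\,v_{k+1}.
\]
Both new maps are of class $\cC^{r-k-1}$, which proves the claim. Now~\eqref{eq:rec} becomes
\begin{equation}\label{eq:coord}
e^{(k)}=\psi^{r-k}\big(w_{k+1}-h_k(z_k)\big),\qquad 0\le k<r .
\end{equation}

For $t<T$ this triangular system can be solved successively for $w_1,\ldots,w_r$. It expresses $w_{k+1}$ as a continuous function of $(t,x)$ on the relatively open set where $z_k\in\Omega_k$. Therefore~\eqref{eq:u} is a continuous feedback on the relatively open set
\[
\cD:=\{(t,x)\in[0,T)\times\R^{rm}\mid z_r\in\Omega_r\}.
\]
Conversely, \eqref{eq:coord} and $t=T-\psi/c$ express $(t,x)=\Xi(z_r)$ through a continuous map $\Xi:\Omega_r\cap\{0<\tau\le cT\}\to\cD$. By~\eqref{eq:initial} we have $(0,x(0))\in\cD$, so Lemma~\ref{Lem:existence} applies to the closed loop, written as a first-order system for~$x$. Fix any maximal solution, defined on $[-\sigma,\omega)$ with $\omega\le T$. The bounds below refer to $[0,\omega)$.

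\medskip\noindent
\textit{Step two.} We prove, for $k=r-1,\ldots,1$ in turn, that $w_k$ is bounded and $\sup\|e_k\|<1$.
At each stage $w_{k+1}$ is known to be bounded, at the first one because $\|w_r\|=\|e_r\|<1$. Put
\[
V:=\big(\alpha(\|e_k\|^2)-cr\big)\|w_k\|\ \ge\ c\|w_k\|,\qquad M:=\max\{V(0),\,\sup\|w_{k+1}\|\}.
\]
Since $r-k+1\le r$, equation~\eqref{eq:w} gives
\[
\psi\langle w_k,\dot w_k\rangle\le(M-V)\|w_k\| .
\]
On an interval where $V>M$, the function $\|w_k\|$ is therefore non-increasing. Then so is $\|e_k\|=\psi^{r-k}\|w_k\|$, and so is~$V$, as a product of two non-negative non-increasing factors. Lemma~\ref{Lem:barrier} gives $V<M+1$, and thus $w_k$ is bounded. Moreover, $(\alpha(\|e_k\|^2)-cr)\|e_k\|=\psi^{r-k}V$ is bounded. As $\alpha(s)\to\infty$ for $s\to1$, this forces $\sup\|e_k\|<1$.

Consequently, for some $R>0$ and $\ve\in(0,1)$, the curve $z_r$ stays in the compact set
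\[
K:=\big\{0\le\tau\le cT,\ \ \|v_i\|\le R\ \ (i\le r),\ \ \|\tau^{r-i}v_i\|\le\ve\ \ (i<r)\big\}\subset\Omega_{r-1}\times\R^m .
\]
(For $r=1$ this is immediate.) By continuity, $g_{r-1}(z_r)$ and all $h_k(z_k)$ are bounded. So~\eqref{eq:coord} provides a constant~$C$ with
\begin{equation}\label{eq:rate}
\|e^{(k)}\|\le C\psi^{r-k},\qquad 0\le k<r .
\end{equation}
In particular, $x$ is bounded.

\medskip\noindent
\textit{Step three.} We prove that $\sup\|e_r\|<1$.
Since $x$ and its initial history are bounded, $(d(t),\oT(x)(t))$ lies in a compact set $K_p\times K_q$ for almost all~$t$. Let $\rho$ and $\chi$ be as in Definition~\ref{Def:hg}. Differentiating $\psi e_r=e^{(r-1)}+S_{r-1}$ and using~\eqref{eq:S}, we find that almost everywhere
\[
\psi\dot e_r=\big[\,ce_r-\yr^{(r)}+g_{r-1}(z_r)\,\big]+f\big(d,\oT(x),u\big).
\]
By Step two, the norm of the bracket has an essential bound~$B$. Put $\mu:=\chi\circ N\circ\alpha$. Taking $v=-e_r$ and $s=N(\alpha(\|e_r\|^2))$ in the definition of~$\chi$, so that $u=-sv$, gives
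\begin{equation}\label{eq:er}
\psi\langle e_r,\dot e_r\rangle\le B-\mu(\|e_r\|^2)\qquad\text{for almost all $t$ with }\|e_r(t)\|\ge\rho .
\end{equation}
Because $N$ is onto, the continuous function $\chi\circ N$ is unbounded above on~$\rp$, hence also on the range $[c(r+1),\infty)$ of~$\alpha$. Thus $\mu$ is continuous and unbounded above on $[0,1)$, and so it exceeds $B$ at points arbitrarily close to~$1$. Choose $a,b$ with
\[
\max\{\rho^2,\|e_r(0)\|^2\}\le a<b<1\qquad\text{and}\qquad \mu>B\ \text{ on }[a,b].
\]
By~\eqref{eq:er}, the locally absolutely continuous function $\|e_r\|^2$ is non-increasing while it lies in $(a,b)$. Lemma~\ref{Lem:barrier} gives $\|e_r\|^2<b$.

\medskip\noindent
\textit{Step four.} We collect the assertions.
Suppose that $\omega<T$. Then $z_r$ stays in the compact set $K\cap\{\tau\ge\psi(\omega),\ \|v_r\|^2\le b\}$, which lies in the domain of~$\Xi$. Its image under $\Xi$ is a compact subset of~$\cD$ containing the graph of $x|_{[0,\omega)}$, contrary to Lemma~\ref{Lem:existence}. This proves~i).

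The input is bounded, since $N\circ\alpha$ is continuous on $[0,b]$. All arguments of $f$ in~\eqref{eq:system} are now essentially bounded, hence so is~$y^{(r)}$. As $x$ is bounded, and continuous at $t=0$, assertion~ii) follows. Assertion~iii) is the inequality $\|e_1\|<1$. Finally, iv) follows from~\eqref{eq:rate}, because $\psi(t)\to0$ as $t\to T$.
\end{proof}

\end{document}
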